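# AN ACCELERATED RANDOMIZED ALGORITHM FOR STATIONARY POINTS OF SMOOTH QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconvex function has no negative curvature orthogonal to its gradient, so its nonconvexity is the kind addressed by one rank-one Hessian modification along the gradient. We show that this structure changes the complexity of finding a stationary point. Let $f$ be quasiconvex on $\mathbb R^n$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$, and put $N=L\Delta/\epsilon^2$. We give a randomized algorithm that, knowing $L$ and $\Delta$, finds a point with $\|\nabla f\|\le\epsilon$ using an expected $O(N^{4/5}\log^{5/2}N)$ function and gradient evaluations, in any dimension. We also prove that every randomized algorithm needs $\Omega(N^{2/3})$ such evaluations in high dimension. The optimal exponent of $1/\epsilon$ therefore lies in $[4/3,\,8/5]$, strictly between the convex exponent $1$ and the nonconvex exponent $2$. Its exact value is left open.

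**Key words.** unconstrained optimization, quasiconvex functions, Hessian modification, acceleration, oracle complexity

**AMS subject classifications.** 90C26, 90C30, 90C60, 65K05

## 1. Introduction.

We study the problem of finding a point $x\in\mathbb R^n$ with

$$\|\nabla f(x)\|\le\epsilon, \tag{1.1}$$

where $\nabla f$ is $L$-Lipschitz and a point $x_0$ with $f(x_0)-\inf f\le\Delta$ is given. Cost is measured in *queries*, each of which returns $f$ and $\nabla f$ at one point. We are interested in bounds that do not depend on $n$.

Modified Newton methods treat a nonconvex problem by adding a correction to the Hessian. The Lanczos-based methods of Nash [10] and of Ansari-Önnestam, Forsgren and Gill [1] build the correction from rank-one terms and keep it bounded. The inertia-controlling method of Zhou, Griffin and Akrotirianakis [14] drops the bound, and its authors report that a handful of terms is enough in practice. In all these methods the first available term is $\delta gg^T$, where $g$ is the gradient. One may then ask whether a problem is easier if this single term, with no limit on $\delta$, accounts for all of its nonconvexity. As Section 1.2 explains, the natural class for this question is that of *quasiconvex* functions, whose sublevel sets are convex.

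The two neighbouring classes are well understood. Put $N=L\Delta/\epsilon^2$. For general $f$, gradient descent solves (1.1) in $O(N)$ queries, and no randomized algorithm does better [3]. For convex $f$ the complexity is $N^{1/2}$ up to a logarithm [4].

For quasiconvex functions the classical tool is the normalized gradient method [11, 7], which is not accelerated. Acceleration is available for quasar-convex functions [8], but it rests on an inequality $\nabla f(y)^T(y-x^*)\ge\gamma(f(y)-f(x^*))$ that quasiconvexity does not provide. It is also available under Lipschitz second or third derivatives, where the optimal deterministic first-order exponents of $1/\epsilon$ are $7/4$ and $5/3$ [13]. To our knowledge, no dimension-free bound better than $O(N)$ was known for (1.1) under quasiconvexity and a Lipschitz gradient alone. Nor do we know of a lower bound separating this class from the convex one.

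We prove both separations.

| Class, with Lipschitz gradient | Lower bound | Upper bound, up to logarithms |
|---|---|---|
| convex [4] | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| **quasiconvex** | $\epsilon^{-4/3}$ (Theorem 4.4) | $\epsilon^{-8/5}$, randomized (Theorem 3.6) |
| general [3] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

Several ingredients are borrowed. We use the normalized gradient estimate of Nesterov [11], and we project onto accumulated cuts as level methods do [9]. Acceleration through a search on a segment goes back to Nemirovski (see [12]), and a bisection for that search appears in [8]. The lower bound starts from Nemirovski's staggered maximum, smoothed by infimal convolution [6] and randomly rotated [3]. The new ideas are to obtain acceleration from the distance to a randomly chosen old cut, and to bend the pieces of the maximum in a way that keeps the smoothed function quasiconvex.

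Section 2 describes the algorithm and Section 3 analyses it. Section 4 proves the lower bound, and Section 5 lists open questions. The line search is in the appendix.

### 1.1. Notation.

We write $g(x)=\nabla f(x)$, $u(x)=g(x)/\|g(x)\|$ and $\mathcal L(\sigma)=\{z:f(z)\le\sigma\}$. The closed Euclidean ball is $B(x,r)$, and $\Pi_Z$ is the projection onto a closed convex set $Z$. Constants in $O(\cdot)$ are absolute. The *cut* at $y$ is

$$\mathcal C(y)=\{z: g(y)^T(z-y)\le0\}.$$

If $f$ is quasiconvex and $f(z)\le f(y)$, then $f\le f(y)$ on the segment $[y,z]$. Hence

$$\mathcal L(f(y))\subseteq\mathcal C(y). \tag{1.2}$$

In Sections 1.2, 2, 3 and 6 we replace $f$ by $(L/\epsilon^2)f(\epsilon x/L)$. Then $L=\epsilon=1$ and $f(x_0)-\inf f\le N$, and we assume $N\ge2$. Thus

$$f(x+s)\le f(x)+g(x)^Ts+\tfrac12\|s\|^2, \tag{1.3}$$

and in particular $\|g\|^2\le2N$ on $\mathcal L(f(x_0))$.

A *unit step* moves from $x$ to $x-u(x)$. If $\|g(x)\|\ge1$, then

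$$f(x-u(x))\le f(x)-\tfrac12,\qquad B(x-u(x),1)\subseteq\mathcal L(f(x)). \tag{1.4}$$

Both claims follow from (1.3). For the second, note that $\|s+u(x)\|\le1$ means $u(x)^Ts\le-\|s\|^2/2$.

### 1.2. Motivating the class and the algorithm.

Suppose $f$ is twice continuously differentiable, with Hessian $H$. If $H+\delta gg^T\succeq0$ everywhere for a constant $\delta>0$, then $\exp(\delta f)$ is convex, so $f$ is quasiconvex. Conversely, quasiconvexity gives $s^THs\ge0$ whenever $g^Ts=0$ [2]. At each point, $H$ then has at most one negative eigenvalue, and for every $\eta>0$ we have $H+\delta gg^T\succeq-\eta I$ once $\delta$ is large. Our results do not require second derivatives.

Accelerated methods need cuts that miss the target by a definite margin, and (1.2) provides none. Suppose, however, that a hyperplane has $\mathcal L(\sigma)$ on one side, and that $f(y)\le\sigma-a$. By (1.3), either $y$ lies at distance at least of order $\sqrt a$ from the hyperplane, or its gradient is so large that one gradient step doubles $\sigma-f(y)$. The second case can occur only logarithmically often. In the first case, the distance to the hyperplane supplies the missing margin. This lets us push the hyperplane inward by order $\sqrt a$ at an accelerated rate.

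Among $k$ cuts of the normalized gradient method on a ball of radius $\rho$, at least half pass within $2\rho/\sqrt k$ of the minimizer over that ball. We pick one at random and push it that far. If this cuts off the minimizer, then by (1.2) we have found a point with a lower value.

## 2. Algorithm.

The whole computation *halts* as soon as a query returns $\|g\|\le1$. In the descriptions and proofs below we may therefore assume $\|g\|>1$ at every queried point.

The outer procedure, Descend$(x,R)$, returns a point with value at most $f(x)-R$ unless the computation halts first. It works in repeated *trials*. Within a trial, $\bar x$ denotes the point of least value queried so far in that trial, including $x$.

**Algorithm 1.** Descend$(x,R)$

1. If $R\le2500$, take $\lceil2R\rceil$ unit steps from $x$, querying each point, and return the last one. Otherwise set
$$\rho=6R,\quad a=R^{2/3},\quad X=\frac{R^{3/5}}{200},\quad k=\Big\lceil\frac{4\rho^2}{X^2}\Big\rceil,\quad d=\frac{\rho^2}{X},\quad D^2=\frac{d\sqrt a}{4}.$$
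2. *(Start of a trial.)* Query $y_1,\dots,y_k$, where $y_1=x$ and $y_{i+1}=\Pi_{B(x,\rho)}\big(y_i-\rho k^{-1/2}u(y_i)\big)$.
3. Draw $i$ uniformly from $\{1,\dots,k\}$. Set $q=y_i+d\,u(y_i)$ and $P=\mathcal C(y_i)$.
4. While $\operatorname{dist}(q,P)^2\le d^2+6\rho^2$:
   - set $v=\Pi_P(q)$, $e=(v-q)/\|v-q\|$ and $\sigma=f(\bar x)$;
   - set $x'=$ Descend$(\bar x,a)$;
   - intersect $P$ with the cuts returned by Push$(v,e,\sigma,x',a,D)$.
5. If $f(\bar x)\le f(x)-R$, return $\bar x$.
6. Run Locate$(x,R,\bar x)$, then go to Step 2.

The inner procedure produces cuts that remove the part of $B(v,D)$ lying at depth at most $\sqrt a/8$ behind a given hyperplane.

**Algorithm 2.** Push$(v,e,\sigma,x,a,D)$

*Require:* $\|e\|=1$; $\ell(z):=e^T(z-v)\ge0$ on $\mathcal L(\sigma)$; $f(x)\le\sigma-a$; $\sigma\le f(x_0)$; $D^2\ge a\ge1$.

1. Set $Z=\{z\in B(v,D):\ell(z)\le\sqrt a/8\}$ and $w=v$.
2. *(Start of a round.)* Set $b=\sigma-f(x)$, $K=1+\log(1+\ell(x)^2/a)$, $\Lambda=(1+K)/a$ and
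$$\Psi(z)=\tfrac12\log\big(1+\ell(z)^2/a\big)+Kf(z)/b .$$
3. Use Lemma 6.1 to find $y\in[x,w]$ with $\Psi(y)\le\Psi(x)$ and $\nabla\Psi(y)^T(w-y)\ge-1/68$.
4. If $f(y)-\frac12\|g(y)\|^2\le\sigma-2b$, set $x=y-g(y)$, query it, and go to Step 2.
5. *(Cutting step.)* Replace $Z$ by $Z\cap\mathcal C(y)$. If $Z$ is empty, return the cuts used. Otherwise set $w=\Pi_Z(w)$ and $x=y-\nabla\Psi(y)/\Lambda$, query $x$, and go to Step 3.

The last procedure turns a failure to descend into a small gradient.

**Algorithm 3.** Locate$(x,R,\bar x)$

Set $E=\lceil R^{2/3}\rceil$, $I=\lceil R/E\rceil$, $\tau_i=f(x)-iE$ and $r_i=3iE$. Test$(0)$ answers *yes* with the point $p=x$. For $1\le i\le I$, Test$(i)$ is defined as follows.

- If $\tau_i<f(\bar x)$, answer *no*. Otherwise set $p=\bar x$ and $w=x$.
- While $\|p-x\|>r_i+E$, set $c=p-u(p)$ and query $y=c+(w-c)/E$.
  - If $f(y)\le\tau_i$, *accept*: set $p=y$.
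  - Otherwise *reject*: set $w=\Pi_{B(x,r_i)}\big(w-(E-1)u(y)\big)$. Answer *no* if there have been more than $r_i^2/(E-1)^2$ rejections.
- When the loop ends, answer *yes* with the point $p$.

Locate is called only when $f(\bar x)>f(x)-R\ge\tau_I$, so Test$(I)$ answers *no*. By bisection on $\{0,\dots,I\}$, Locate finds $i$ such that Test$(i)$ answers *yes* and Test$(i+1)$ answers *no*. It then takes $2E$ unit steps from the point supplied by Test$(i)$.

The **complete method** calls Descend$(x_0,N+1)$, which cannot return because $f(x_0)-\inf f\le N$. If it has not halted after $Q=\lceil2N\rceil+1$ queries, the call is abandoned and unit steps are taken from $x_0$. By (1.4) these halt within $Q$ further queries. This safeguard at most doubles the cost, so we analyse only the queries made before it is triggered.

## 3. Convergence results.

Every cut defining $P$ was taken at a point queried in the current trial. Hence (1.2) gives, throughout Step 4 of Algorithm 1,

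$$\mathcal L(f(\bar x))\subseteq P. \tag{3.1}$$

Since $v=\Pi_P(q)$, we have $e^T(z-v)\ge0$ on $P$. Every call of Descend starts at a queried point of $\mathcal L(f(x_0))$ and has $R\le N+1$. The requirements of Push are therefore met at each call.

In Push, (1.3) shows that $b$ at least doubles from one round to the next. Thus $a\le b\le N$, and there are at most $1+\log_2N$ rounds. The function $t\mapsto\frac12\log(1+t^2/a)$ has derivative $t/(a+t^2)$, and its second derivative is at most $1/a$ in absolute value. So $\nabla\Psi$ is $\Lambda$-Lipschitz, and $\Psi$ does not increase along the iterates of a round.

The first lemma provides the margin described in Section 1.2.

**Lemma 3.1.** *Every point $y$ produced by Step 3 of Push satisfies $f(y)\le\sigma-b/2$. At a cutting step we also have $\|\nabla\Psi(y)\|\le3K/\sqrt a$ and*

$$\nabla\Psi(y)^T(w-z)\ge\tfrac1{68}\qquad\text{for all } z\in Z\cap\mathcal C(y), \tag{3.2}$$

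*where $w$ is the point before its update.*

*Proof.* Let $x^s$ be the first point of the round. From $\Psi(y)\le\Psi(x^s)$ we get

$$K\big(f(y)-f(x^s)\big)/b\le\tfrac12\log\big(1+\ell(x^s)^2/a\big)\le K/2 .$$

Since $f(x^s)=\sigma-b$, the first claim follows.

At a cutting step the test in Step 4 has failed, so

$$\|g(y)\|^2<2\big(f(y)-\sigma+2b\big)\le3b.$$

Consequently $\|\nabla\Psi(y)\|\le1/(2\sqrt a)+K\sqrt{3/b}\le3K/\sqrt a$. By (1.3) and $a\le b$,

$$f\Big(y-\frac{\sqrt a}{4}e\Big)\le\sigma-\frac b2+\frac{\sqrt3\,b}{4}+\frac b{32}<\sigma .$$

As $\ell\ge0$ on $\mathcal L(\sigma)$, we conclude that $\ell(y)\ge\sqrt a/4$.

Now let $z\in Z\cap\mathcal C(y)$. Then $\ell(z)\le\ell(y)/2$ and $g(y)^T(y-z)\ge0$, so

$$\nabla\Psi(y)^T(y-z)\ge\frac{\ell(y)\,\big(\ell(y)-\ell(z)\big)}{a+\ell(y)^2}\ge\frac{\ell(y)^2}{2\big(a+\ell(y)^2\big)}\ge\frac1{34}.$$

Adding the line-search inequality of Step 3 gives (3.2). □

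The next bound is crude and will be used only inside logarithms.

**Lemma 3.2.** *All queried points, and all points $v$ and $w$, lie within distance $O(N^2)$ of $x_0$. In particular $K=O(\log N)$, and each line search uses $O(\log N)$ queries.*

*Proof.* In a call Descend$(x,R)$, the points $y_i$ and the points $w$ of Locate lie in $B(x,\rho)$. Since $v\in\mathcal C(y_i)$, we have $\|v-q\|^2\ge d^2+\|v-y_i\|^2$. The loop condition then gives $\|v-y_i\|\le\sqrt6\rho$. The points $w$ of Push lie in $B(v,D)$, and $D=O(R)$. So all these points are within $O(N)$ of a queried point.

Every other query is a convex combination of such points and earlier queries, possibly displaced by one step. That step has length at most $1$, $\|g(y)\|$, or $\|\nabla\Psi(y)\|/\Lambda\le\sqrt a+\|g(y)\|$. Here $\|g(y)\|\le\sqrt{2N}$, because $f(y)\le\sigma\le f(x_0)$ by Lemma 3.1.

Each query is thus within $O(N)$ of the convex hull of the earlier ones, and there are at most $Q=O(N)$ queries. The last claim follows from the definition of $K$ and Lemma 6.1. □

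We can now show that Push runs at an accelerated rate.

**Lemma 3.3.** *A call of Push uses $O\big((D/\sqrt a)\log^{5/2}N\big)$ queries. If it returns, no point $z\in B(v,D)$ with $\ell(z)\le\sqrt a/8$ lies in all the returned cuts.*

*Proof.* The second claim is the stopping rule. For the first, let $y^1,\dots,y^j$ be the points of the cutting steps in one round. The gradient step and the line search give

$$\Psi(y^{t+1})\le\Psi(y^t)-\|\nabla\Psi(y^t)\|^2/(2\Lambda).$$

Since $f(y^j)>\sigma-2b$, we have $\Psi(y^1)-\Psi(y^j)\le\Psi(x^s)-\Psi(y^j)\le3K/2$. Summing, and using Lemma 3.1 for the last term,

$$\sum_{t\le j}\|\nabla\Psi(y^t)\|^2\le3K\Lambda+9K^2/a\le15K^2/a .$$

Over all rounds, the sum is therefore $O(a^{-1}\log^3N)$.

Consider the first $J$ cutting steps of the call, and suppose $Z$ still contains a point $z$ after them. Each update $w^+=\Pi_Z(w)$ satisfies

$$\|w^+-z\|^2\le\|w-z\|^2-\|w^+-w\|^2,$$

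so $\sum\|w^+-w\|^2\le\|v-z\|^2\le D^2$. Applying (3.2) to the point $w^+$ gives $\|\nabla\Psi(y)\|\,\|w^+-w\|\ge1/68$. By the Cauchy–Schwarz inequality,

$$\frac J{68}\le\Big(\sum\|w^+-w\|^2\Big)^{1/2}\Big(\sum\|\nabla\Psi(y)\|^2\Big)^{1/2}=O\Big(\frac D{\sqrt a}\log^{3/2}N\Big).$$

There is at most one further cutting step, and there are $O(\log N)$ steps that start a new round. Each step costs $O(\log N)$ queries. □

The following lemma is the only place where randomization is used.

**Lemma 3.4.** *In each trial, the loop in Step 4 of Algorithm 1 is executed at most $R^{4/15}/4$ times. Conditionally on everything before the trial, with probability at least $1/2$ the index $i$ is such that, if the loop finishes,*

$$f(\bar x)\le\min_{B(x,\rho)}f. \tag{3.3}$$

*Proof.* Initially $\operatorname{dist}(q,P)=d$, and this distance never decreases. After one pass of the loop, every $z\in P$ has $\ell(z)\ge0$. By Lemma 3.3 it also has $\ell(z)>\sqrt a/8$ or $\|z-v\|>D$. Since $D^2=d\sqrt a/4$, in either case

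$$\|z-q\|^2=\|v-q\|^2+2\|v-q\|\,\ell(z)+\|z-v\|^2\ge\|v-q\|^2+D^2 .$$

The number of passes is therefore at most

$$1+6\rho^2/D^2=1+24X/\sqrt a=1+0.12\,R^{4/15}\le R^{4/15}/4,$$

where we used $R^{4/15}>8$ for $R>2500$.

Fix a minimizer $z^*$ of $f$ on $B(x,\rho)$. Put $\theta_i=u(y_i)^T(y_i-z^*)$ and $h=\rho/\sqrt k$. By (1.2), $\theta_i\ge0$. Moreover

$$\|y_{i+1}-z^*\|^2\le\|y_i-z^*\|^2-2h\theta_i+h^2 .$$

Summation gives $k^{-1}\sum_i\theta_i\le\rho/\sqrt k\le X/2$. By Markov's inequality, the random index has $\theta_i\le X$ with probability at least $1/2$. In that case

$$\|z^*-q\|^2=d^2+2d\theta_i+\|z^*-y_i\|^2\le d^2+6\rho^2 .$$

When the loop finishes we therefore have $z^*\notin P$, and (3.1) gives $f(z^*)>f(\bar x)$. □

The point $\bar x$ may lie outside $B(x,\rho)$, so (3.3) does not make it stationary. Locate deals with this.

**Lemma 3.5.** *A call of Locate uses $O(R^{2/3}\log^2N)$ queries. If (3.3) holds, the call cannot run to its end without halting the computation.*

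*Proof.* In Test$(i)$, an acceptance gives $\|y-x\|\le(1-1/E)(\|p-x\|+1)+r_i/E$. So it reduces the quantity $\|p-x\|-r_i-(E-1)$ to at most $1-1/E$ times its former value. The loop ends once this quantity is at most $1$, so by Lemma 3.2 there are $O(E\log N)$ acceptances. Since $r_i\le3(R+E)\le\rho$, there are $O(R^2/E^2)$ rejections. The bisection uses $O(\log N)$ tests, which proves the cost bound.

Assume (3.3). We claim that the answer *no* to Test$(i)$ implies

$$f>\tau_i\quad\text{on } B(x,r_i). \tag{3.4}$$

If $\tau_i<f(\bar x)$, this follows from (3.3). Otherwise, suppose that some $z\in B(x,r_i)$ has $f(z)\le\tau_i$. The test maintains $f(p)\le\tau_i$, so $B(c,1)\subseteq\mathcal L(\tau_i)$ by (1.4). At a rejection, (1.2) shows that both $z$ and $c+u(y)$ lie in $\mathcal C(y)$. Hence

$$u(y)^T(w-z)\ge u(y)^T(w-y)=(E-1)\,u(y)^T(y-c)\ge E-1 .$$

Each rejection thus lowers $\|w-z\|^2$ by at least $(E-1)^2$. There are at most $r_i^2/(E-1)^2$ rejections, so the answer cannot be *no*. This proves (3.4).

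Let $i$ and $p$ be the result of the bisection. Then $f(p)\le\tau_i$ and $\|p-x\|\le r_i+E$. If $2E$ unit steps from $p$ were completed, by (1.4) they would reach a point of $B(x,r_{i+1})$ with value at most $\tau_{i+1}$. This contradicts (3.4) for the index $i+1$. □

**Theorem 3.6.** *Let $f:\mathbb R^n\to\mathbb R$ be quasiconvex with $L$-Lipschitz gradient, let $f(x_0)-\inf f\le\Delta$, and let $N=L\Delta/\epsilon^2\ge2$. Given $x_0$, $L$, $\Delta$ and $\epsilon$, the complete method always finds a point satisfying (1.1). Its expected number of queries is*

$$O\big(N^{4/5}\log^{5/2}N\big),$$

*with an absolute constant.*

*Proof.* The safeguard guarantees that the method halts. Let $C(R)\le Q$ be the supremum, over all possible histories, of the conditional expected number of queries in a call Descend$(\cdot,R)$.

Let $R>2500$. Then $k=O(R^{4/5})$ and $D/\sqrt a=O(R^{8/15})$. By Lemmas 3.3–3.5, the conditional expected cost of one trial is at most

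$$c\,R^{4/5}\log^{5/2}N+\tfrac14R^{4/15}\,C(R^{2/3})$$

for an absolute constant $c$. By Lemmas 3.4 and 3.5, each trial is the last with conditional probability at least $1/2$. So the $j$th trial takes place with probability at most $2^{1-j}$, and

$$C(R)\le2c\,R^{4/5}\log^{5/2}N+\tfrac12R^{4/15}\,C(R^{2/3}).$$

Enlarge $c$ so that $C(R)\le4cR^{4/5}\log^{5/2}N$ for $1\le R\le2500$. Since $R^{4/15}(R^{2/3})^{4/5}=R^{4/5}$, induction on the depth of the recursion extends this bound to every call. Taking $R=N+1$ completes the proof. □

## 4. Lower bound results.

We now show that the convex rate cannot be attained. The notation of this section is local to it. Fix an integer $m\ge1$ and set

$$G=m^{1/2},\qquad\omega=m^{1/4},\qquad S=10\omega^2,\qquad M=8m,\qquad\rho=1000m^3 .$$

Let $\phi:\mathbb R\to\mathbb R$ solve

$$\phi'=\min\{G,\ \omega\exp(|\phi|/M)\},\qquad\phi(0)=0 .$$

Then $\omega\le\phi'\le G$, and $\phi'$ is Lipschitz with $|\phi''|\le(\phi')^2/M\le1/8$ almost everywhere. In particular $\exp(-\phi/M)$ is convex.

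For orthonormal vectors $q_1,\dots,q_m\in\mathbb R^n$, write $y_j=q_j^Ty$ and define

$$h_0(y)=2G(\|y\|-\rho),\qquad h_j(y)=-jS-\phi(y_j)\quad(1\le j\le m),\qquad h_{m+1}=-(m+1)S .$$

For $1\le i\le m+1$ put

$$h^{(i)}=\max_{0\le j\le i}h_j,\qquad f^{(i)}(x)=\min_y\big\{h^{(i)}(y)+\tfrac12\|x-y\|^2\big\}.$$

The hard function is $f=f^{(m+1)}$, and we write $h=h^{(m+1)}$.

Each $h^{(i)}$ is $2G$-Lipschitz, and $h^{(i)}+\frac1{16}\|\cdot\|^2$ is convex. For such functions the minimizer $y$ above is unique, $f^{(i)}$ is continuously differentiable, and $\nabla f^{(i)}(x)=x-y$ is a subgradient of $h^{(i)}$ at $y$ (see, e.g., [5]). The piece $h_0$ is inactive at the origin, so all active pieces are differentiable. Therefore

$$\nabla f^{(i)}(x)=x-y=2G\pi_0\frac y{\|y\|}-\sum_{1\le j\le\min(i,m)}\pi_j\,\phi'(y_j)\,q_j, \tag{4.1}$$

where the weights $\pi_0,\dots,\pi_i$ are nonnegative, sum to $1$, and vanish on the pieces inactive at $y$. The first term is omitted when $\pi_0=0$.

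Infimal convolution does not preserve quasiconvexity in general. Here it does, because $\|\nabla f\|^2\le4G^2=M/2$.

**Lemma 4.1.** *The gradient of $f$ is $1$-Lipschitz, $f(0)-\inf f\le10m^{3/2}$, and $\exp(2f/M)$ is convex. In particular $f$ is quasiconvex.*

*Proof.* We have $f(0)\le h(0)=-S$ and $f\ge-(m+1)S$, which bounds the gap.

Let $x,x'$ have minimizers $y,y'$ and gradients $g,g'$. Convexity of $h+\frac1{16}\|\cdot\|^2$ gives $(g'-g)^T(y'-y)\ge-\frac18\|y'-y\|^2$. Since $x=y+g$,

$$\|x'-x\|^2\ge\|g'-g\|^2+\tfrac34\|y'-y\|^2 .$$

So $g$ is $1$-Lipschitz in $x$, and $y$ is Lipschitz in $x$.

Each $\exp(h_j/M)$ is convex. Averaging the tangent inequalities of the active pieces gives

$$\exp(h(y')/M)\ge\exp(h(y)/M)\,\big(1+g^T(y'-y)/M\big).$$

For $x'$ near $x$, multiply this by the same inequality with the two points exchanged. The result is

$$(g'-g)^T(y'-y)\ge-\,g^T(y'-y)\cdot g'^T(y'-y)/M .$$

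Along a line $x+ts$, the maps $g$ and $y$ are differentiable at almost every $t$. At such $t$ we have $s=\dot g+\dot y$ and $\dot g^T\dot y\ge-(g^T\dot y)^2/M$. Hence

$$\ddot f=\|\dot g\|^2+\dot g^T\dot y\ \ge\ \|\dot g\|^2-\frac2M(g^Ts)^2-\frac2M\|g\|^2\|\dot g\|^2\ \ge\ -\frac2M\dot f^{\,2}.$$

Thus $\exp(2f/M)$ is convex on every line. □

**Lemma 4.2.** *If $h_{m+1}$ is inactive at the minimizer $y$ defining $f(x)$, then $\|\nabla f(x)\|>1/3$.*

*Proof.* Write $h(y)=-t$, so that $t\le(m+1)S$. An active piece with $1\le j\le m$ has $\phi(y_j)=t-jS$. Summing over these pieces,

$$\sum_j\phi'(y_j)^{-2}\le\frac m{G^2}+\frac1{\omega^2}\sum_{j\in\mathbb Z}\exp\Big(-\frac{2|t-jS|}M\Big)\le1+\frac{2+M/S}{\omega^2}\le3.8 .$$

Also $(2G)^{-2}\le1/4$, and $\pi_0+\dots+\pi_m=1$. The Cauchy–Schwarz inequality gives

$$4G^2\pi_0^2+\sum_j\pi_j^2\,\phi'(y_j)^2\ge1/5 .$$

By (4.1), $\|\nabla f(x)\|^2$ equals this quantity minus $4G\pi_0\sum_j\pi_j\phi'(y_j)\,y_j/\|y\|$. For an active $j$ we have $y_j\le mS/\omega=10m^{5/4}$. If $\pi_0>0$, then $\|y\|=\rho-t/(2G)\ge\rho-10m\ge990m^3$. The subtracted term is thus at most $40/990<1/20$, and $\|\nabla f(x)\|^2\ge3/20>1/9$. □

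**Lemma 4.3.** *Let $1\le i\le m$. Suppose that $\|x\|\ge3\rho$, or that $|q_j^Tx|\le\omega$ for all $i\le j\le m$. Then $f$ and $f^{(i)}$ have the same value and gradient at $x$, and $\|\nabla f(x)\|>1/3$.*

*Proof.* Let $y$ be the minimizer defining $f^{(i)}(x)$. It suffices to show that $h_j(y)<h^{(i)}(y)$ for all $j>i$. Indeed, since $h\ge h^{(i)}$, the point $y$ is then also the minimizer defining $f(x)$, and Lemma 4.2 applies.

If $\|x\|\ge3\rho$, then $\|y\|\ge3\rho-2G>2\rho$. So $h_0(y)>G\|y\|\ge h_j(y)$ for all $j\ge1$.

In the other case, (4.1) gives a number $\kappa\ge0$ such that

$$(1+\kappa)y_j=q_j^Tx\quad(i<j\le m),\qquad(1+\kappa)y_i=q_i^Tx+\pi_i\phi'(y_i).$$

Since $\phi'(s)\le\omega+|s|/8$, it follows that $|y_j|\le3\omega$ and $|\phi(y_j)|\le4\omega^2$ for $i\le j\le m$. Hence, for $i<j\le m+1$,

$$h_j(y)\le-(i+1)S+4\omega^2<-iS-4\omega^2\le h_i(y).\qquad□$$

In the next theorem, the output of an algorithm is counted as one of its queries.

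**Theorem 4.4.** *Let $N=L\Delta/\epsilon^2\ge90$, $m=\lfloor(N/90)^{2/3}\rfloor$ and $n\ge2\cdot10^7m^8$. For every randomized algorithm that queries values and gradients on $\mathbb R^n$, there is a quasiconvex function $F$ with $L$-Lipschitz gradient and $F(0)-\inf F\le\Delta$ such that, with probability at least $1/2$, each of the first $m$ queries has $\|\nabla F\|>\epsilon$.*

*Proof.* Take $F(x)=(9\epsilon^2/L)\,f\big(Lx/(3\epsilon)\big)$. By Lemma 4.1 it belongs to the stated class. The condition $\|\nabla F\|>\epsilon$ corresponds to $\|\nabla f\|>1/3$, so we may work with $f$.

Choose the frame $q_1,\dots,q_m$ uniformly at random and fix the random seed of the algorithm. Consider an auxiliary run in which the $i$th query $x^i$ is answered using $f^{(i)}$. Then $x^i$ depends only on $q_1,\dots,q_{i-1}$. Given these vectors, each $q_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality and $\omega\ge1$,

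$$\Pr\big(\|x^i\|<3\rho\ \text{ and }\ |q_j^Tx^i|>\omega\big)\le\frac{9\rho^2}{n-m}.$$

There are at most $m^2$ pairs $i\le j\le m$, and $9\rho^2m^2/(n-m)\le1/2$. So with probability at least $1/2$, every $x^i$ satisfies the hypothesis of Lemma 4.3. On this event, by induction on $i$, the auxiliary run coincides with the true run, and all $m$ gradients have norm greater than $1/3$. Averaging over the seed shows that some fixed frame has the required property. □

## 5. Conclusions and Future Work.

For randomized first-order algorithms in high dimension, finding a stationary point of a quasiconvex function with Lipschitz gradient is polynomially easier than in the general case and polynomially harder than in the convex case. The hard functions of Section 4 have $\exp(\delta f)$ convex and $\delta\|g\|^2\le1$, with $\delta=2/M$. So even a bounded modification $\delta gg^T$ with constant $\delta$ does not restore the convex rate, while a gain over gradient descent needs no bound on $\delta$ at all.

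We have not closed the gap between the exponents $4/3$ and $8/5$. We also do not know whether a deterministic algorithm can improve on the exponent $2$. Finally, Theorem 3.6 counts only queries. The method stores cuts, computes exact convex projections and has large constants, and we make no claim about its practical speed.

## 6. Appendix.

**Lemma 6.1.** *Let $\nabla\Psi$ be $\Lambda$-Lipschitz and let $x,w\in\mathbb R^n$. A point $y\in[x,w]$ with $\Psi(y)\le\Psi(x)$ and $\nabla\Psi(y)^T(w-y)\ge-1/68$ can be found with $O\big(\log(2+\Lambda\|w-x\|^2)\big)$ evaluations of $\Psi$.*

*Proof.* Put $\psi(t)=\Psi(x+t(w-x))$. If $\psi(1)\le\psi(0)$, take $y=w$. Otherwise bisect $[0,1]$, keeping an interval $[t_0,t_1]$ with $\psi(t_0)\le\psi(0)<\psi(t_1)$. Since $\psi(t_1)>\psi(t_0)$, the Lipschitz bound gives

$$\psi'(t_0)\ge-\tfrac12\Lambda\|w-x\|^2(t_1-t_0).$$

Stop when the right side is at least $-1/68$, and take $y=x+t_0(w-x)$. Then $\nabla\Psi(y)^T(w-y)=(1-t_0)\psi'(t_0)\ge-1/68$. □

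## REFERENCES

[1] A. Ansari-Önnestam, A. Forsgren, and P. E. Gill, *On modified Newton methods for unconstrained optimization based on Lanczos tridiagonalization*, arXiv:2610.31110, 2026.

[2] K. J. Arrow and A. C. Enthoven, *Quasi-concave programming*, Econometrica, 29 (1961).

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Math. Program., 185 (2021).

[5] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019).

[6] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015).

[7] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, *Beyond convexity: stochastic quasi-convex optimization*, in Advances in Neural Information Processing Systems, 2015.

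[8] O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, in Conference on Learning Theory, 2020.

[9] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov, *New variants of bundle methods*, Math. Program., 69 (1995).

[10] S. G. Nash, *Newton-type minimization via the Lanczos method*, SIAM J. Numer. Anal., 21 (1984).

[11] Y. Nesterov, *Minimization methods for nonsmooth convex and quasiconvex functions*, Matekon, 29 (1984).

[12] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, *Primal-dual accelerated gradient methods with small-dimensional relaxation oracle*, Optim. Methods Softw., 36 (2021).

[13] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438, 2026.

[14] W. Zhou, J. D. Griffin, and I. G. Akrotirianakis, *A globally convergent modified conjugate-gradient line-search algorithm with inertia controlling*, Technical Report 2009-01, SAS Institute Inc., 2009.
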